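# Which Equilibria Does a Non-Neutral Internet Market Have? A Short Proof and a Correction of the Lotfi–Sarkar–Kesidis Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lotfi, Sarkar and Kesidis studied a sequential game between a neutral Internet Service Provider (ISP), a non-neutral ISP, a Content Provider (CP) and End-Users (EUs). Their main theorem lists five possible Sub-game Perfect Nash Equilibria (SPNEs), and gives existence and uniqueness when the inertia of the EUs is low or high. We give a short proof of a corrected form of this theorem. We keep their setting: pure strategies, their rules for quality choices and ties, and a neutral ISP that does not price below cost. A correction is unavoidable, because for some parameters there is a continuum of SPNEs outside their list. We prove that every SPNE is one of their first three candidates, of which at most one occurs, or lies on an explicit segment, whose equilibria we determine exactly. The low- and high-inertia conclusions hold in full, with explicit thresholds.

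## I. Introduction

### A. Motivation

Lotfi, Sarkar and Kesidis [1] ask what happens when one of two competing ISPs starts to sell premium delivery to a large CP. Their answers rest on a theorem with three assertions:

1. Every SPNE is one of five candidates, labelled (a)–(e).
2. At sufficiently low inertia there is a unique SPNE, and the neutral ISP has no subscribers in it.
3. At sufficiently high inertia there is a unique non-neutral SPNE, and both ISPs have subscribers in it.

Their proof occupies six appendices and uses seven lemmas. It divides the difference of the access fees into as many as five regions, and repeatedly compares the neutral and non-neutral continuations within them. We show that most of this work can be avoided.

### B. Model and Formulation

The ISPs post access fees, and the non-neutral one then prices its premium service. The CP chooses a quality on each ISP, and the EUs subscribe. The free and premium qualities are $f<q$. The EUs and the CP value quality at rates $\kappa_u$ and $\kappa_{ad}$. Inertia is measured by the sum $T=t_N+t_{NoN}$ of two transport costs. All results below are for pure strategies, under Assumptions 1 and 2 of Section II, which come from [1].

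### C. Analytical Results

Assertion 1 is false as stated, so we prove a corrected version. We prove assertions 2 and 3 in stronger forms.

- Every SPNE is (a), (b), (c), or a point of a segment that we call (d′). At most one of (a), (b), (c) is an SPNE (Theorem 1).
- If $T\le\kappa_uq$, there is exactly one SPNE. It is (a), with the neutral ISP out of the market, if $t_N+2t_{NoN}\le(\kappa_u+\kappa_{ad})q$. Otherwise it is (b) (Theorem 2).
- If $T\ge11(\kappa_u+\kappa_{ad})q$, there is exactly one SPNE. It is (c), with both ISPs active (Theorem 3).
- Three inequalities decide which points of (d′) are SPNEs. None is unless $1<\kappa_{ad}/\kappa_u<2q/f-1$, so assertion 1 holds as stated outside this range (Theorem 4).

Two observations shorten the proof. First, whenever the non-neutral ISP would earn a positive payoff without selling premium quality, it earns more by selling it. The last three stages therefore reduce to one formula, valid at every inertia. Second, a revealed-preference inequality shows that (a), (b) and (c) exclude one another. Theorems 1–3 then need only one lemma and the expansion of a quadratic.

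### D. Numerical Results

We give three examples in exact arithmetic. The first has a continuum of SPNEs outside the list of [1]. The second shows that the criterion for (a) in [1, Theorem 5] can fail when $T>\kappa_uq$. The third verifies by hand an instance without an SPNE that was computed in [1].

### E. Related Works

The only earlier proof we know is that of [1] and of its two-part version, whose second part is [2]. Our references to theorem numbers are to the single-paper version.

Several ingredients below come from [1]: the candidates, the threshold at which the CP withdraws from the neutral ISP, the extraction of the CP's surplus, and the small deviations at the two points where the CP changes strategy. Simulations in [1] suggested that (d) and (e) never occur and that the SPNE is unique when it exists. We prove the first statement and show that the second can fail, though only through (d′).

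Demand follows Hotelling [3]. Adding two best-reply inequalities, as in our uniqueness argument, is a standard device of monotone comparative statics; see Topkis [4]. Other models of competing ISPs appear in [5], [6]. Weeds [7] studies exclusive and shared distribution of content with advertising revenue.

### F. Organization of the Paper

Section II specifies the game, and Section III states the results in the order of backward induction. Section IV contains the examples, and Section V discusses scope. The appendices contain the proofs, which use no result of [1].

## II. Model and Formulation

The parameters $t_N,t_{NoN},\kappa_u,\kappa_{ad}$ are positive, and $0<f<q$. In [1], $f$ and $q$ are written $\tilde q_f$ and $\tilde q_p$.

### A. Internet Service Providers

The neutral ISP N and the non-neutral ISP NoN charge fees $p_N,p_{NoN}$. They serve fractions $n_N$ and $n_{NoN}=1-n_N$ of the EUs at unit cost $c$. NoN also sets a marginal side-payment $\tilde p$. With $z=1$ if the CP buys premium quality and $z=0$ otherwise, their payoffs are

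$$\pi_N=(p_N-c)n_N,\qquad \pi_{NoN}=(p_{NoN}-c)n_{NoN}+z\tilde pq .$$

### B. The Content Provider

The CP picks $q_N\in\{0,f\}$ and $q_{NoN}\in\{0,f,q\}$, with $z=1$ exactly when $q_{NoN}=q$. It earns

$$\pi_{CP}=\kappa_{ad}(n_Nq_N+n_{NoN}q_{NoN})-z\tilde pq .$$

We call the pair $(q_N,q_{NoN})=(0,q)$ *exclusive*, the pair $(f,q)$ *shared*, and the other pairs *free*.

### C. End-Users

The EUs are uniform on $[0,1]$, and each joins one ISP. The EU at $\xi$ compares the utility $\kappa_uq_N-t_N\xi-p_N$ of N with the utility $\kappa_uq_{NoN}-t_{NoN}(1-\xi)-p_{NoN}$ of NoN.

### D. Formulation

The fees are chosen simultaneously in Stage 1, $\tilde p$ in Stage 2, the qualities in Stage 3, and the subscriptions in Stage 4. We use the conventions of [1, Section III].

**Assumption 1.** N chooses $p_N\ge c$, while $p_{NoN}$ and $\tilde p$ are arbitrary real numbers. The CP chooses among *admissible* pairs: those that offer no positive quality on an ISP left without subscribers.

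In [1], admissibility is introduced as a tie-breaking rule and then used to delete pairs from the CP's choices. We state it in the form in which it is used.

**Assumption 2.** An indifferent CP prefers, in this order: $z=1$; both ISPs active; positive quality on both ISPs; the cheaper ISP as the only active one. An indifferent NoN prefers $z=0$ in Stage 2.

As in [1], we identify an SPNE with its outcome $(p_N,p_{NoN},\tilde p,q_N,q_{NoN})$.

We measure all payoffs in units of $T=t_N+t_{NoN}$, and write

$$u=\frac{\kappa_u}{T},\quad a=\frac{\kappa_{ad}}{T},\quad t=\frac{t_{NoN}}{T},\quad x=\frac{p_N-c}{T},\quad y=\frac{p_{NoN}-c}{T},\quad g=q-f .$$

Thus $0<t<1$ and $x\ge0$. Put $\langle s\rangle=\min(1,\max(0,s))$.

## III. The Sub-Game Perfect Nash Equilibrium

### A. Stage 4: The EUs subscribe

Define

$$m=t+y-x-uq. \tag{1}$$

Locating the indifferent EU gives $n_N=\langle t+y-x-u(q_{NoN}-q_N)\rangle$. So N's share is $\langle m\rangle$ under the exclusive pair, $\langle m+uf\rangle$ under the shared pair, and $\langle m+uq\rangle$ under equal qualities.

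### B. Stages 3 and 2: The qualities and the side-payment

Let $I=[ug,\,1-uf)$. This interval is empty exactly when $uq\ge1$. Define $\mu$, $G$ and $\Pi=y(1-\mu)+G$ by the following table.

| | pair | $\mu$ | $G$ | $\Pi$ |
|---|---|---|---|---|
| $m\in I$ | shared | $m+uf$ | $ag(1-\mu)$ | $(y+ag)(1-\mu)$ |
| $m\notin I$ | exclusive | $\langle m\rangle$ | $aq(1-\mu)-af$ | $(y+aq)(1-\mu)-af$ |

**Lemma 1.** After any fees, equilibrium play in Stages 2–4 exists, and the following hold.

1. If $\Pi>0$, the CP chooses the pair in the table and pays $G$. Moreover, $n_N=\mu$ and NoN earns $\Pi$.
2. If $\Pi\le0$, then NoN earns at most $0$, and $n_N\ge\mu$.
3. If $y\ge0$ and $m<1-uf$, then $\Pi>0$.

The fee $y=0$ always meets the conditions of part 3, since it gives $m+uf=t-x-ug<1$. Parts 1 and 2 therefore yield:

**Corollary 1.** NoN's best replies to any $x\ge0$ are exactly the fees $y$ that maximize $\Pi$. At any such fee, $\Pi>0$.

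### C. Stage 1: The access fees

In each of the following candidates $z=1$, and the side-payment is $\tilde pq=TG$.

**Candidate (a).** The pair is exclusive, $x=n_N=0$ and $y=uq-t$.

**Candidates (b) and (c).** Here

$$x=n_N=\frac{1+t-(u+a)\Delta}{3},\qquad y=1-x-a\Delta . \tag{2}$$

In (b), $\Delta=q$, the pair is exclusive, and $m=x$ must lie in $(0,1)$ and outside the closure of $I$. In (c), $\Delta=g$, the pair is shared, and $m=x-uf$ must lie in the interior of $I$. In the original units, the fees are

$$p_N=c+\frac{t_N+2t_{NoN}-(\kappa_u+\kappa_{ad})\Delta}{3},\qquad p_{NoN}=c+\frac{2t_N+t_{NoN}+(\kappa_u-2\kappa_{ad})\Delta}{3}.$$

**Segment (d′).** The pair is shared, $n_N=uq$, and

$$x=t+y-u(q+g)>0,\qquad 1-uq-ag\le y\le0. \tag{3}$$

These relations give $1-uq>t-uq>ug$ and $m=ug\in I$.

Candidates (a)–(c) are those of [1]. Candidate (d) of [1] is the point $y=0$ on the line $x=t+y-u(q+g)$, with the shared pair. Candidate (e) is (2) with $\Delta=0$ and $z=0$.

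**Theorem 1.** Every SPNE is (a), (b), (c), or a point of (d′). In particular, every SPNE has $z=1$. At most one of (a), (b), (c) is an SPNE.

#### 1) Low inertia

Let $P=uq+ag-t$, the value of $\Pi$ at (a).

**Theorem 2.**

1. Candidate (a) is an SPNE if and only if $(u+a)q\ge1+t$, $P>0$, and
$$(P+m)(1-uf-m)\le P\quad\text{for all } m\in I. \tag{4}$$
2. If $T\le\kappa_uq$, there is exactly one SPNE. It is (a) if $t_N+2t_{NoN}\le(\kappa_u+\kappa_{ad})q$, and (b) otherwise.

#### 2) High inertia

**Theorem 3.** If $T\ge11(\kappa_u+\kappa_{ad})q$, there is exactly one SPNE, namely (c).

#### 3) The segment

The next result is not needed for Theorems 1–3. It measures the extent of the correction. Put

$$\delta=y+ag+uq-1,\qquad \sigma=\delta+(a-u)f .$$

**Theorem 4.** A point of (d′) is an SPNE if and only if

$$x\le uq,\qquad (x+ug)^2\le4xuq,\qquad \sigma^2\le-4yuf. \tag{5}$$

In that case $y<0$, $\;1<\kappa_{ad}/\kappa_u<2q/f-1$, and $(u+a)q<1+t$.

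### D. The overall SPNE outcomes

Theorems 1 and 4 give the following at once.

**Corollary 2.** Candidates (d) and (e) of [1] are never SPNEs. Suppose that $\kappa_{ad}/\kappa_u\notin(1,\,2q/f-1)$ or that $t_N+2t_{NoN}\le(\kappa_u+\kappa_{ad})q$. Then there is at most one SPNE, and any SPNE is (a), (b) or (c).

The main theorem of [1] is stated there as Theorems 4–7. These correspond to our results as follows.

- **[1, Theorem 4]** restricts the SPNEs with $z=0$. By Theorem 1 there are none.
- **[1, Theorem 5]** is proved there under the assumption $T\le\kappa_uq$. In that range it follows from Theorem 2, which also removes its extra payoff condition for (b). Its first part is printed without that assumption, and then needs (4) added.
- **[1, Theorem 6]** lists the SPNEs with $z=1$ when $T>\kappa_uq$. Theorem 1 gives its first three items with the same regions. Their side conditions say that $x\ge0$ and that NoN strictly prefers $z=1$, which hold at every SPNE. Its fourth item, (d), must be replaced by (d′).
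- **[1, Theorem 7]** follows from Theorem 3.

## IV. Numerical Results

### A. SPNEs outside the five candidates

Take $\kappa_u=1$, $\kappa_{ad}=2$, $f=1$, $q=9$, $t_N=1$, $t_{NoN}=23$, and

$$p_N=c+5+s,\qquad p_{NoN}=c-1+s,\qquad 0\le s\le 2/5 .$$

These are points of (d′) with $24\delta=s$ and $24\sigma=1+s$. Conditions (5) become

$$5+s\le9,\qquad(13+s)^2\le36(5+s),\qquad(1+s)^2\le4(1-s).$$

All three hold, so every such point is an SPNE. The only candidates of [1] with the shared pair are (c) and (d). They have $p_{NoN}=c+1/3$ and $p_{NoN}=c$, so none of these SPNEs is on the list. For $0<s<2/5$ all the inequalities are strict, so the example survives small changes of the parameters.

At these fees the CP is on the verge of leaving N, which deters N from raising its fee. A small cut by NoN would also make the CP leave. NoN would then gain a block of subscribers served below cost, with no jump in the side-payment.

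The gap in [1] is in Appendix E, Part C-2. It correctly derives $p_{NoN}\le c$ on this line. It then infers $p_{NoN}=c$ because both payoffs increase along the line. But moving along the line changes both fees, so it is not a unilateral deviation.

The equilibrium maps in [1] use $q/f=3/2$ and $\kappa_{ad}/\kappa_u\in\{1/2,\,2\}$. By Corollary 2, no such SPNE exists there.

### B. Condition (4) is needed

Take $\kappa_u=1$, $\kappa_{ad}=4$, $f=9$, $q=10$, $t_N=30$, $t_{NoN}=10$. The first two conditions of Theorem 2-1 hold. At (a), both fees equal $c$, and NoN earns $4$ in the original units. By charging $c+15$ and a prohibitive side-payment, NoN keeps $3/8$ of the EUs and earns $45/8>4$.

### C. An SPNE need not exist

The instance in [1] is $\kappa_u=1$, $\kappa_{ad}=1/2$, $f=1$, $q=3/2$, $t_N=3$, $t_{NoN}=2$. Theorem 2-1 excludes (a), and Theorem 4 excludes (d′). Candidate (b) would have $m=19/60\in I=[1/10,\,4/5)$. At (c), $\Pi=49/144$, while a cut in $y$ to $m=0$ gives the larger value $11/30$.

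## V. Generalization and Future Research

We have treated the basic model of [1], not its variants with continuous qualities, a cost of premium delivery, or a cap on the side-payment. We have also not considered randomized fees, which are the natural next step in instances like that of Section IV-C.

## Appendix A: Proof of Lemma 1

*Free pairs.* A free pair earns the CP at most $af$, with equality exactly when every EU receives quality $f$. Assumption 2 selects a pair that attains this:

- $(f,f)$ if $0<m+uq<1$;
- $(f,0)$ if $m+uq\ge1$, where N is cheaper and takes all EUs;
- $(0,f)$ if $m+uq\le0$, where NoN is cheaper and takes all EUs.

So with $z=0$ we have $n_N=\langle m+uq\rangle\ge\mu$, and NoN earns $\Pi_0=y(1-\langle m+uq\rangle)$.

*Premium pairs.* If $m\ge1$, neither premium pair is admissible. Then $\Pi=-af$ and $\Pi_0=0$, and the lemma holds.

Let $m<1$. The exclusive pair is admissible, and the shared pair is admissible exactly when $0<m+uf<1$. They carry the same side-payment. When both are admissible, the shared revenue minus the exclusive revenue is

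$$a\bigl(q\langle m\rangle-g(m+uf)\bigr).$$

This is negative for $m\le0$ and equals $af(m-ug)$ for $m>0$. A tie goes to the shared pair. Hence the CP's preferred premium pair is the one in the table, and its revenue is $af+G$.

If $m<1-uf$, then $G>0$. Indeed, $G=ag$ for $m\le0$, and for $m>0$ the shared pair is admissible and has revenue above $af$. This proves part 3.

*Side-payment.* The CP buys premium quality exactly when the payment is at most $G$. So NoN earns $\max(\Pi,\Pi_0)$, and it sells, for the payment $G$, exactly when $\Pi>\Pi_0$.

If $\Pi_0>0$, then $y>0$ and $m<1-uq<1-uf$, so $\Pi\ge\Pi_0+G>\Pi_0$. Thus $\Pi>0$ implies $\Pi>\Pi_0$, and $\Pi\le0$ implies $\Pi_0\le0$. Parts 1 and 2 follow. ∎

## Appendix B: Proof of Theorem 1

Here and below we use two elementary facts, valid for all real $r,s,e$:

$$(r+e)(s-e)=rs+(s-r)e-e^2,\qquad (r+e)\langle s-e\rangle\le\frac{(r+s)^2}{4}. \tag{6}$$

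The inequality is trivial unless both factors are positive, and then it follows from the arithmetic–geometric mean inequality.

Consider an SPNE. By Corollary 1, $\Pi>0$, so play follows the table and $m<1$. By Lemma 1, $n_N\ge\mu$ after every deviation.

Suppose $m\le0$. In this range $\Pi=y+ag$ increases with $y$, so $m=0$ and N earns nothing. If $x>0$, a small cut would give N a positive payoff. Hence $x=0$, which is (a).

Now suppose $0<m<1$. Then $x>0$, since at $x=0$ a small increase would give N a positive payoff. There are three cases.

**Case 1: $I$ is empty, or $m$ is not an endpoint of $I$.** Small changes in either fee preserve $\Pi>0$ and the row of the table. Let $\Delta$ be $q$ in the exclusive row and $g$ in the shared row. After raising its own fee by $e$, N earns $(x+e)(\mu-e)$. After raising its own fee by $e$, NoN earns $(y+a\Delta+e)(1-\mu-e)$ up to an additive constant. By (6),

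$$x=\mu,\qquad y+a\Delta=1-\mu .$$

Together with $\mu=t+y-x-u\Delta$, these give (2). The SPNE is (b) or (c).

**Case 2: $I$ is nonempty and $m=1-uf$.** Raising $x$ by a small $e>0$ lifts N's share from $1-uf$ to at least $1-e$. This is profitable, so the case does not occur.

**Case 3: $m=ug\in I$.** Here $n_N=uq$, and (1) gives $x=t+y-u(q+g)$. A small increase in $y$ keeps $m$ in $I$, so (6) forces $y+ag\ge1-uq$. Cutting $y$ by $e\in(0,ug]$ changes $\Pi$ by

$$D(e)=(y+aq-e)(1-ug+e)-af-(y+ag)(1-uq)=yuf+\sigma e-e^2. \tag{7}$$

Letting $e\downarrow0$ gives $y\le0$. The SPNE lies on (d′).

**At most one of (a), (b), (c).** Against a fixed $x$, choosing $y$ is the same as choosing $m$. By (1),

$$\Pi=x(1-\mu(m))+h(m),$$

where $h$ does not depend on $x$. Take two SPNEs $(x,m)$ and $(x',m')$. NoN weakly prefers $m$ to $m'$ against $x$, and $m'$ to $m$ against $x'$. Adding these two inequalities gives

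$$(x-x')\bigl(\mu(m)-\mu(m')\bigr)\le0 .$$

Each of (a), (b), (c) satisfies $x=\mu(m)$. So if both SPNEs are among them, then $x=x'$. But $x=0$ in (a), while (b) and (c) have distinct positive values of $x$ by (2). ∎

## Appendix C: Proof of Theorem 2

**Part 1.** By Corollary 1, $P>0$ is necessary, so assume it. If N raises its fee, then $m<0$ and $\Pi=P>0$, so N still has no subscribers. Against $x=0$, the table gives

$$\Pi=\begin{cases}P+m,& m\le0,\\ P+\bigl(1+t-(u+a)q\bigr)m-m^2,& m\in(0,1)\setminus I,\\ (P+m)(1-uf-m),& m\in I,\\ -af,& m\ge1.\end{cases}$$

The second line applies to all small $m>0$. Hence $m=0$ is a maximizer exactly when $(u+a)q\ge1+t$ and (4) holds.

**Part 2.** Now $uq\ge1$, so $I$ is empty and $P>0$. The segment (d′) is empty, so Theorem 1 leaves at most one SPNE. If $(u+a)q\ge1+t$, then (a) is an SPNE by Part 1.

Otherwise take the fees of (b). They satisfy

$$0<3x=1+t-uq-aq<1-af .$$

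If NoN changes its fee by $e$, then $\Pi=(1-x+e)\langle1-x-e\rangle-af$. By (6), this is largest at $e=0$.

If N changes its fee by $e\ge-x$, then $m=x-e\le2x$, and

$$\Pi\ge(1-x)(1-2x)-af>1-3x-af>0 .$$

So N earns $(x+e)\langle x-e\rangle$, which is also largest at $e=0$. Thus (b) is an SPNE. ∎

## Appendix D: Proof of Theorem 3

The hypothesis is $(u+a)q\le1/11$. The range for $y$ in (3) is then empty, so Theorem 1 leaves at most one SPNE.

Take the fees of (c), and put $n=1-x$. By (2), $10/33<x<2/3$. Therefore

$$uq<\tfrac1{11}<x^2,\qquad uf<\tfrac n3,\qquad y=n-ag>0 .$$

In particular, $m=x-uf$ is interior to $I$. N earns $x^2$ and NoN earns $n^2$.

*Deviations of N.* Let N change its fee by $e\ge-x$, so that $m+uf=x-e$. If $x-e<1$, parts 3 and 1 of Lemma 1 give $n_N=\mu\le\langle x-e\rangle$. If $x-e\ge1$, the bound $n_N\le\langle x-e\rangle$ is trivial. By (6), N earns at most $x^2$.

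*Deviations of NoN.* Let NoN change its fee by $e$. If $m$ stays in $I$, then $\Pi=n^2-e^2$. Otherwise, with $\nu=\langle n+uf-e\rangle$,

$$\Pi=(n+e+af)\nu-af\le(n+e)\nu .$$

To the left of $I$ we have $e<uq-x$, so $n+e<1-2x+x^2=n^2$, and $\Pi<n^2$. To the right of $I$ we have $e\ge n$, so $\nu<n/3$, and $\nu=0$ unless $e<4n/3$. There $\Pi\le\frac{7n}{3}\cdot\frac n3<n^2$.

Thus (c) is an SPNE. ∎

## Appendix E: Proof of Theorem 4

At a point of (d′) we have $\delta\ge0$, so $\Pi=(y+ag)(1-uq)\ge(1-uq)^2>0$, and N earns $xuq$. From (3),

$$(a-u)g=\delta+(1-t)+x-2y>-2y\ge0 .$$

Consequently

$$a>u,\qquad \sigma g>-2yf\ge0. \tag{8}$$

**Necessity.** By (7) and (8), $0\ge D(ug)>ug(\sigma/2-ug)$. Hence $0<\sigma<2ug$. So (7) applies at $e=\sigma/2$, and $D(\sigma/2)\le0$ is the third inequality of (5).

A small cut by N keeps $m\in I$ and $\Pi>0$, so (6) gives $x\le uq$. If $x<ug$, raising $x$ by $(ug-x)/2$ earns N at least $(x+ug)^2/4$, which must not exceed $xuq$. If $x\ge ug$, then $(x+ug)^2\le4x^2\le4xuq$. This proves (5).

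The three further claims follow, in order, from

$$0<\sigma^2\le-4yuf,\qquad 0<(a-u)f\le\sigma<2ug,\qquad x+(u+a)q-1-t=\sigma-2ug<0 .$$

**Sufficiency.** Assume (5). NoN gains nothing by moving to $m\in I$, by (6) and $\delta\ge0$. Moving to $m\in[0,1]\setminus I$ changes $\Pi$ by $D(ug-m)$, and the polynomial $D$ has maximum $yuf+\sigma^2/4\le0$. Moving to $m<0$ is worse than moving to $m=0$, and $m>1$ gives $\Pi<0$.

Suppose N cuts its fee by $e\in(0,x]$. If $m$ stays in $I$, then $\Pi>0$ and $n_N=uq+e$. Otherwise $n_N\le1\le uq+e$. In both cases N earns at most $(x-e)(uq+e)\le xuq$.

Suppose N raises its fee by $e>0$. Then $m<ug$, and since $y+aq>0$,

$$\Pi\ge(y+aq)(1-ug)-af=(y+ag)(1-uq)+yuf\ge(1-uq)^2+yuf .$$

By (8) and (5), $4y^2f^2<\sigma^2g^2\le-4yufg^2$. Hence $-yuf<(ug)^2<(1-uq)^2$, and so $\Pi>0$. N therefore earns $(x+e)\langle ug-e\rangle$, which by (6) and (5) is at most $(x+ug)^2/4\le xuq$. ∎
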